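\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\col}{\operatorname{col}}

\title{Optimization Landscape of Tucker Decomposition\\ from Noisy and Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tucker models are often fitted by local search on a nonconvex objective. Frandsen and Ge proved that all local minima of this objective are global when the tensor is fully observed and has exactly low multilinear rank. We show that arbitrarily small noise destroys this property, and that a nuclear norm penalty restores it, for tensors of every order $k\ge3$ and with no assumption on their singular values. For dimension $d$, rank $r$ and a core of size $2r$, all local minima are global and attain the optimal error rate under Gaussian noise. The same holds with only $O(dr+r^k)$ Gaussian measurements, which is also optimal. A core of size exactly $r$ works at the cost of a factor exponential in $r$ in the tolerated noise, and we prove that our objective cannot avoid this factor. With a larger core we also obtain a landscape without spurious local minima for tensor completion, from $O(d^{k/2}\log^2d)$ entries at bounded rank and coherence.
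\end{abstract}

\section{Introduction}

The Tucker decomposition \cite{tucker} is a basic tool for compressing and denoising multiway data. It writes a tensor $\cT\in(\R^d)^{\otimes k}$ of multilinear rank $(r,\dots,r)$ as
\[
\cT=\cS^*(A_1^*,\dots,A_k^*),
\]
with a core $\cS^*\in(\R^r)^{\otimes k}$ and factors $A_j^*\in\R^{r\times d}$. A common way to fit the core and factors is to run local search on a nonconvex loss.

For matrices, the success of local search is explained by the absence of spurious local minima. This is known for sensing and completion, also with noise \cite{bns,glm,gjz}, and with a nuclear norm penalty \cite{mcrae,mz}. It was recently proved for sensing of tensors of low tubal rank \cite{tubal}.

Much less is known for the Tucker format. Frandsen and Ge \cite{fg} showed for $k=3$ that $\|\cS(A_1,A_2,A_3)-\cT\|_F^2$, with a balancing regularizer, has no spurious local minima. They left noise and completion as open problems. Furman et al.\ \cite{furman} proved that minimum-norm local minima are global for every tree tensor network. Both results require a loss that sees every entry of an exactly representable target. Guarantees for noisy or partial data instead rely on a spectral initialization \cite{zx,tong,lz}. For Gaussian sensing this takes order $d^{k/2}$ measurements, and it gives no information about local minima far from $\cT$.

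In this paper we prove global landscape theorems for noisy and partial data. We allow any core size $s\ge r$, keep the balancing regularizer of \cite{fg}, and add the sum of the nuclear norms of the flattenings. Our main result (Theorem~\ref{thm:main}) says that all local minima are global, both for noisy decomposition and for noisy measurements with the restricted isometry property. It contains the landscape theorem of \cite{fg} as the case of zero noise and zero penalty. For $s=2r$ it gives the optimal error rate and the optimal number $O(dr+r^k)$ of measurements (Corollary~\ref{cor:gauss}). The rank constraint is essential here, since convex minimization of the same penalty needs order $rd^{k-1}$ Gaussian measurements \cite{mu}. To our knowledge, no earlier theorem excludes spurious local minima for the Tucker format in these settings.

The main difficulty is the interaction between modes. For a matrix, the nuclear norm removes every direction that is supported only by noise below the threshold. McRae \cite{mcrae} extended this to a rank bound under restricted isometry and deduced a landscape theorem, and we follow that general plan. For a tensor, however, the penalties on the other modes can amplify noise exponentially. We use a determinant inequality to bound the number of directions in which this happens. The resulting loss is exponential in $s/(s-r+1)$. Theorem~\ref{thm:lower} shows that such a loss does occur, and that without the penalty any positive noise level can create spurious local minima.

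Finally, Theorem~\ref{thm:comp} treats tensor completion, with an $\ell_1$ loss and a core size that depends only on the order, rank and coherence. All our results concern local minima, and we claim no bound on running time.

\section{Preliminaries}

\subsection{Notation and Basic Facts}

Throughout, $k\ge3$ and $1\le r\le s\le d$. Constants $C_k$, and constants hidden in sample sizes and error rates, depend only on $k$. We write $\cX_{(j)}$ for the mode-$j$ flattening of $\cX$, $\col$ for column span, and $\sigma_n$ for the $n$th largest singular value (zero if there is none). For $\cS\in(\R^s)^{\otimes k}$ and matrices $A_j$ with $s$ rows,
\[
\cS(A_1,\dots,A_k)=(A_1^\top\otimes\dots\otimes A_k^\top)\,\cS .
\]
The tensor $\cX\times_jM$ is the one whose mode-$j$ flattening is $M\cX_{(j)}$.

Let $\M_q\subseteq(\R^d)^{\otimes k}$ be the closed set of tensors whose flattenings all have rank at most $q$. A \emph{product space} is a subspace $\W=W_1\otimes\dots\otimes W_k$, and $P_\W$ is the orthogonal projection onto it. If all $\dim W_j\le q$ then $\W\subseteq\M_q$. We measure noise by
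\[
\|\cE\|_{[q]}=\max\{\langle\cE,\cH\rangle:\cH\in\M_q,\ \|\cH\|_F=1\}.
\]
The target is a tensor $\cT\in\M_r$. We let $Q_j$ be the orthogonal projection onto $\col\cT_{(j)}$, and $Q_j^\perp=I-Q_j$.

Our penalty is the overlapped nuclear norm \cite{liu,tomioka}
\[
N(\cX)=\sum_{j=1}^k\|\cX_{(j)}\|_* .
\]
Given compact SVDs $\cX_{(j)}=U_j\Sigma_jV_j^\top$, put
\[
\cZ(\cX)=\sum_{j=1}^k\cX\times_j(U_j\Sigma_j^{-1}U_j^\top).
\]
The $j$th term has mode-$j$ flattening $U_jV_j^\top$. By the formula for the subdifferential of the nuclear norm \cite{watson}, the one-sided directional derivative of $N$ is
\begin{equation}\label{eq:dir}
N'(\cX;\cH)=\langle\cZ(\cX),\cH\rangle+\sum_j\|(I-U_jU_j^\top)\cH_{(j)}(I-V_jV_j^\top)\|_* .
\end{equation}
Convexity gives $N(\cX+\cH)-N(\cX)\ge N'(\cX;\cH)\ge\langle\cZ(\cX),\cH\rangle$. In particular,
\begin{equation}\label{eq:lip}
N(\cX)-N(\cY)\le k\sqrt r\,\|\cX-\cY\|_F\qquad\text{for $\cX\in\M_r$ and all $\cY$.}
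\end{equation}

\subsection{The Optimization Problem}

A parameter point is $\theta=(\cS,A_1,\dots,A_k)$ with $\cS\in(\R^s)^{\otimes k}$ and $A_j\in\R^{s\times d}$. It represents $\cX(\theta)=\cS(A_1,\dots,A_k)$, and the represented tensors are exactly those in $\M_s$. The regularizer of \cite{fg}, written for order $k$, is
\[
R(\theta)=l(\theta)^2,\qquad l(\theta)=\sum_j\|A_jA_j^\top-\cS_{(j)}\cS_{(j)}^\top\|_F^2 .
\]
We call $\theta$ \emph{balanced} if $R(\theta)=0$. For a loss $L$ and weights $\lambda>0$, $\mu\ge0$, we minimize
\begin{equation}\label{eq:obj}
f(\theta)=F(\cX(\theta))+\lambda R(\theta),\qquad F=L+\mu N .
\end{equation}
The penalty is nonsmooth but cheap to evaluate, because $N$ takes the same value on $\cX(\theta)$ and on the small tensor $\cS((A_1A_1^\top)^{1/2},\dots,(A_kA_k^\top)^{1/2})$.

In \emph{noisy decomposition} we observe $\cT+\cE$ and take
\begin{equation}\label{eq:dec}
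L(\cX)=\|\cX-\cT-\cE\|_F^2 .
\end{equation}
In \emph{sensing} we observe $y=\Phi\cT+z\in\R^m$, where $\Phi$ is linear and $z$ is noise, and take
\begin{equation}\label{eq:sens}
L(\cX)=\|\Phi\cX-y\|_2 .
\end{equation}
This norm is not squared, as in the square-root lasso \cite{bcw}, so that $\mu$ need not depend on the noise level. We say that $(\Phi,z)$ is \emph{$\delta$-regular} if
\[
\big|\|\Phi\cH\|_2^2-\|\cH\|_F^2\big|\le\delta\|\cH\|_F^2\quad\text{for all }\cH\in\M_{3s},
\qquad\text{and}\qquad \|\Phi^*z\|_{[3s]}\le\delta\|z\|_2 .
\]
For $z=0$ this is the usual restricted isometry property.

\section{Optimization Landscape under Noise and Linear Measurements}

This section proves our main result. Put
\[
\kappa=\frac{s}{s-r+1},\qquad K=k^{4+5\kappa}.
\]

\begin{theorem}\label{thm:main}
Let $\cT\in\M_r$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] For the loss \eqref{eq:dec}, suppose $\sqrt r\mu\ge2K\|\cE\|_{[3s]}$. Then every local minimum $\theta$ of $f$ is global, and $\|\cX(\theta)-\cT\|_F\le k\sqrt r\mu$.
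\item[(b)] For the loss \eqref{eq:sens}, suppose $(\Phi,z)$ is $\delta$-regular and $2K\delta\le\sqrt r\mu\le1/(8k)$. Then every local minimum $\theta$ of $f$ is global, and $\|\cX(\theta)-\cT\|_F\le4k\sqrt r\mu\|z\|_2$. In particular $\cX(\theta)=\cT$ if $z=0$.
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{fg} is part (a) with $k=3$, $s=r$, $\cE=0$ and $\mu=0$. For Gaussian data we get the following.

\begin{corollary}\label{cor:gauss}
Let $s=2r$. In each case below there is a choice of $\mu$, independent of $\cT$, such that with probability at least $1-2e^{-d}$ all local minima of $f$ are global and satisfy the stated bound.
\begin{enumerate}
\item[(a)] If $\cE$ has independent $\mathcal N(0,\sigma^2)$ entries, then $\|\cX(\theta)-\cT\|_F^2\le C_k\sigma^2(dr+r^k)$.
\item[(b)] If $\Phi$ has independent $\mathcal N(0,1/m)$ entries, $z$ is independent of $\Phi$, and $m\ge C_k(dr+r^k)$, then $\|\cX(\theta)-\cT\|_F^2\le C_k\|z\|_2^2(dr+r^k)/m$.
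\end{enumerate}
For $s=r$ the same holds with $C_k$ replaced by $C_k^{\,r}$.
\end{corollary}

The set $\M_r$ contains linear subspaces of dimensions $r^k$ and $dr$. Hence, for $s=2r$, the error in (a) and the number of measurements in (b) are optimal up to the constant $C_k$.

The proof of Theorem~\ref{thm:main} has four steps.

\medskip\noindent{\bf Passing from factors to tensors.}
Local minima of $f$ are the balanced factorizations of local minima of $F$ on $\M_s$ (Section~\ref{sec:lift}). After this step we never have to expand $f$ around a high order saddle point.

\medskip\noindent{\bf Counting extraneous directions.}
At a stationary point, all but a few directions of each column span are close to the corresponding span of $\cT$ (Section~\ref{sec:count}).

\medskip\noindent{\bf Completing the column spans.}
There is therefore room to add the directions of $\cT$ that are missing. This gives the error bound (Section~\ref{sec:complete}).

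\medskip\noindent{\bf Releasing the rank constraint.}
A proximal gradient step in a larger product space turns out to stay in $\M_s$. It must then fix the local minimum, and convexity gives global optimality (Section~\ref{sec:release}).

\subsection{Passing from Factors to Tensors}\label{sec:lift}

\begin{lemma}\label{lem:lift}
Let $F$ be any function on $\M_s$. A point $\theta$ is a local (respectively global) minimum of $F(\cX(\theta))+\lambda R(\theta)$ if and only if $\theta$ is balanced and $\cX(\theta)$ is a local (respectively global) minimum of $F$ on $\M_s$.
\end{lemma}

The vanishing of $R$ at local minima is the argument of \cite[Section 3.1]{fg}. The transfer of local minima is an openness property in the sense of \cite{lkb}. We derive it from a case of the Kempf--Ness theorem \cite{kn}, whose relevance to tensor networks is explained in \cite{furman}, and we include a proof of that case.

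Invertible matrices $G_j$ act on parameters by
\[
\theta\mapsto(\cS(G_1^{-1},\dots,G_k^{-1}),G_1A_1,\dots,G_kA_k),
\]
which preserves $\cX(\theta)$. If the $G_j$ are orthogonal we call this a \emph{rotation}. Rotations also preserve $R$ and the Euclidean norm $\|\theta\|$. For symmetric $H_j$, let $\theta(t)$ be the curve given by $G_j=e^{tH_j}$. With $\Lambda_j=A_jA_j^\top-\cS_{(j)}\cS_{(j)}^\top$,
\begin{equation}\label{eq:moment}
\frac{d}{dt}\|\theta(t)\|^2\Big|_{t=0}=2\sum_j\langle H_j,\Lambda_j\rangle .
\end{equation}

\begin{lemma}\label{lem:kn}
Each $\cX\in\M_s$ has a balanced factorization $\theta$ with $\|\theta\|^2\le ks+\|\cX\|_F^2$. Any two balanced factorizations of $\cX$ differ by a rotation.
\end{lemma}

\begin{proof}
A factorization of minimum norm exists, and it is balanced by \eqref{eq:moment}. Comparison with a factorization whose $A_j$ have orthonormal rows gives the norm bound.

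Let $\theta$ be any balanced factorization. Then $\col A_j=\col\cS_{(j)}$; call this space $C_j$. The map $A_j^\top$ is injective on $C_j$, and $\cS\in\bigotimes_jC_j$. Hence the row span of $A_j$ is $\col\cX_{(j)}$, and $\dim C_j$ is determined by $\cX$.

Let $\theta'$ be another balanced factorization, rotated so that it has the same spaces $C_j$. Then $A_j'=G_jA_j$ for an invertible $G_j$ that preserves $C_j$ and is the identity on $C_j^\perp$. The cores $\cS'(G_1,\dots,G_k)$ and $\cS$ lie in $\bigotimes_jC_j$, and both represent $\cX$ with the factors $A_j$. By injectivity they are equal. Writing $G_j=O_je^{H_j}$ in polar form, we see that $\theta'$ is a rotation of $\theta(1)$.

Now $\theta(t)=e^{tH}\theta$ for a self-adjoint operator $H$ on the parameter space. The function $h(t)=\|\theta(t)\|^2$ has $h''(t)=4\|H\theta(t)\|^2\ge0$, and $h'(0)=h'(1)=0$ by \eqref{eq:moment}. So $H\theta=0$ and $\theta(1)=\theta$.
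\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The global statement follows from the existence of balanced factorizations. The local ``if'' follows from continuity of $\theta\mapsto\cX(\theta)$.

Let $\theta$ be a local minimum. We have $\nabla_{A_j}l=4\Lambda_jA_j$ and $\nabla_\cS l=-4\sum_j\cS\times_j\Lambda_j$. Thus $\nabla l$ is the initial velocity of the curve $\theta(t)$ with $H_j=4\Lambda_j$. The represented tensor is constant on this curve, so the derivative $2l\|\nabla l\|^2$ of $R$ vanishes. Euler's identity $\langle\nabla l,\theta\rangle=4l$ then gives $l=0$.

Suppose $\cX_i\to\cX(\theta)$ in $\M_s$ with $F(\cX_i)<F(\cX(\theta))$. By Lemma~\ref{lem:kn} the $\cX_i$ have bounded balanced factorizations, and a subsequence of these converges to a rotation of $\theta$. Undoing that rotation gives balanced points that tend to $\theta$ and have smaller objective value, a contradiction.
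\end{proof}

\subsection{Counting Extraneous Directions}\label{sec:count}

The next lemma is the key estimate. Its bounds do not involve the singular values of $\cY$, which may be arbitrarily small.

\begin{lemma}\label{lem:count}
Let $\cY,\cD$ lie in a product space $\W$, with $\cY\in\M_\rho$, and let $\tau\ge0$. Fix a mode $j$, and suppose that
\[
\langle\cY-\cD,\cH\rangle+\tau N'(\cY;\cH)\ge0
\]
for every $\cH\in\W$ of the form $\cY\times_jM$. Let $\cY_{(j)}=U\Sigma V^\top$ be a compact SVD. Then for every orthogonal projection $\Pi$ on $\R^d$ and every $n\ge1$,
\begin{align}
\|\Pi\cY_{(j)}\|_F&\le\|\Pi\cD_{(j)}\|_F,\label{eq:mass}\\
\tau\sqrt n\,\sigma_n(\Pi U)&\le k^{\rho/n}\,\|\Pi\cD_{(j)}\|_F .\label{eq:angle}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\cY\ne0$. For a matrix $C$ with columns in $W_j$, take $\cH=\cY\times_j(C\Sigma^{-1}U^\top)\in\W$, so that $\cH_{(j)}=CV^\top$. All nuclear norms in \eqref{eq:dir} vanish in this direction. Indeed, the rows of $\cH_{(j)}$ lie in $\col V$, and $\col\cH_{(i)}\subseteq\col\cY_{(i)}$ for $i\ne j$. Using both signs of $C$, and $\cZ(\cY)\in\W$, we obtain
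\[
(\cY-\cD+\tau\cZ(\cY))_{(j)}V=0 .
\]
The terms of $\cZ(\cY)$ with $i\neq j$ multiply $\cY$ by positive semidefinite matrices in other modes. Their sum therefore has mode-$j$ flattening $\cY_{(j)}\Gamma$ with $\Gamma\succeq0$, and its Frobenius norm is at most $(k-1)\sqrt\rho$. With $B=V^\top\Gamma V\succeq0$ we get
\begin{equation}\label{eq:stat}
\cD_{(j)}V=U(\Sigma+\tau I+\tau\Sigma B),\qquad\|\Sigma B\|_F\le(k-1)\sqrt\rho .
\end{equation}
It follows that $\cD_{(j)}\cY_{(j)}^\top=U(\Sigma^2+\tau\Sigma+\tau\Sigma B\Sigma)U^\top\succeq\cY_{(j)}\cY_{(j)}^\top$. Taking the inner product with $\Pi$ and applying Cauchy--Schwarz proves \eqref{eq:mass}.

For \eqref{eq:angle}, assume $\tau>0$ and $\sigma:=\sigma_n(\Pi U)>0$. Rewrite \eqref{eq:stat} as
\[
\cD_{(j)}V=UJ(\Sigma+\tau I),\qquad J=I+\tau\Sigma B(\Sigma+\tau I)^{-1}.
\]
The matrix $J-I$ is similar to $\tau(\Sigma+\tau I)^{-1}\Sigma B$. This is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. Therefore
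\[
\det J\ge1,\qquad\|J\|_F\le k\sqrt\rho,\qquad\|\Pi UJ\|_F\le\|\Pi\cD_{(j)}\|_F/\tau .
\]
Let $O$ be the orthogonal matrix of right singular vectors of $\Pi U$, and let $x_a$ be the norm of the $a$th row of $O^\top J$. Then
\[
\sum_{a\le n}x_a^2\le\frac{\|\Pi UJ\|_F^2}{\sigma^2},\qquad\sum_{a>n}x_a^2\le k^2\rho .
\]
Let $q\le\rho$ be the number of rows with $a>n$. Hadamard's inequality, followed by the AM--GM inequality on each group of rows, gives
\[
1\le\prod_ax_a^2\le\left(\frac{\|\Pi\cD_{(j)}\|_F^2}{n\tau^2\sigma^2}\right)^{n}\left(\frac{k^2\rho}{q}\right)^{q},
\]
where the last factor is $1$ if $q=0$. That factor increases with $q$ on $[0,k^2\rho/e]$, so it is at most $k^{2\rho}$. Taking $2n$-th roots proves \eqref{eq:angle}.
\end{proof}

\subsection{Completing the Column Spans}\label{sec:complete}

This subsection and the next share the following setting. The tensor $\cX$ is a local minimum of $F=L+\mu N$ on $\M_s$, where $L$ is convex and twice continuously differentiable near $\cX$. The product space $\W$ contains $\cX$ and $\cT$. For a number $\ell>0$ we put
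\[
\tau=\mu\ell,\qquad\cD=\cX-\ell P_\W\nabla L(\cX),\qquad\Delta=\cX-\cT,
\]
and we assume
\begin{equation}\label{eq:cond}
\eta:=\|\cD-\cT\|_F\le\sqrt r\,\tau/K .
\end{equation}
If $\cH\in\W$ and $\cX+t\cH\in\M_s$ for small $t>0$, local minimality gives
\begin{equation}\label{eq:fo}
\langle\cX-\cD,\cH\rangle+\tau N'(\cX;\cH)\ge0 .
\end{equation}

We spend half of the spare rank $s-r$ here and the other half in Section~\ref{sec:release}. Set $n=\lfloor(s-r)/2\rfloor+1$ and $\epsilon=k^{-4-5\kappa/2}$. Since $2n\ge s-r+1$ and $2\kappa\le3^\kappa$,
\begin{equation}\label{eq:n}
r+2(n-1)\le s,\qquad s/n\le2\kappa,\qquad\sqrt{r/n}\le k^{\kappa/2}.
\end{equation}

\begin{lemma}\label{lem:complete}
Under \eqref{eq:cond} we have $\|\Delta\|_F\le2k\sqrt r\,\tau$. Moreover, there are subspaces $E_j$ with $\col\cX_{(j)}\subseteq E_j\subseteq W_j$ and $\dim E_j\le r+n-1$, such that the projections $\Pi_j$ onto $E_j^\perp$ satisfy
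\[
\|\Pi_j\cD_{(j)}\|_F\le k^2\epsilon\sqrt r\,\tau .
\]
\end{lemma}

\begin{proof}
Multiplication in one mode does not increase any rank. So \eqref{eq:fo} lets us apply Lemma~\ref{lem:count} to $\cX$ with $\Pi=Q_j^\perp$. Since $\|Q_j^\perp\cD_{(j)}\|_F\le\eta$, we get
\begin{equation}\label{eq:two}
\|Q_j^\perp\cX_{(j)}\|_F\le\eta,\qquad\sigma_n(Q_j^\perp U_j)\le k^{2\kappa}\sqrt{r/n}\,/K\le\epsilon .
\end{equation}
(If $\tau=0$ then $\eta=0$, and the first inequality implies the second.)

Thus $\col\cX_{(j)}$ has a subspace $G_j$, of codimension at most $n-1$, on which $\|Q_j^\perp u\|\le\epsilon\|u\|$. In particular $Q_j$ is injective on $G_j$. Let $C_j$ be the orthogonal complement of $Q_jG_j$ in $\col\cT_{(j)}$, and put $E_j=\col\cX_{(j)}+C_j$. Then $\dim C_j\le r-\dim G_j$, so $\dim E_j\le r+n-1$.

For nonzero $u\in G_j$, the angle between $u$ and $Q_ju$ has sine at most $\epsilon$. Hence $\|\Pi_jQ_ju\|\le\epsilon\|Q_ju\|$. Since $\Pi_j$ vanishes on $C_j$, it follows that $\|\Pi_jQ_j\|_2\le\epsilon$. Also $\Pi_j\cX_{(j)}=0$, so
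\[
\Pi_j\cT_{(j)}=-\Pi_jQ_j\Delta_{(j)}-\Pi_jQ_j^\perp\cX_{(j)} .
\]
Together with \eqref{eq:two} this gives
\begin{equation}\label{eq:out}
\|\Pi_j\cT_{(j)}\|_F\le\epsilon\|\Delta\|_F+\eta .
\end{equation}

Let $\cT'\in\M_r$ be the projection of $\cT$ onto $\bigotimes_jE_j$, and let $\cH=\cT'-\cX$. This product space contains $\cX$ and lies in $\M_s\cap\W$. By \eqref{eq:fo} and \eqref{eq:lip},
\[
0\le\langle\cX-\cD,\cH\rangle+\tau(N(\cT')-N(\cX))\le-\|\cH\|_F^2+(\eta+k\sqrt r\,\tau)\|\cH\|_F .
\]
On the other hand $\|\cT-\cT'\|_F^2\le\sum_j\|\Pi_j\cT_{(j)}\|_F^2$. Therefore
\[
\|\Delta\|_F\le\eta+k\sqrt r\,\tau+\sqrt k(\epsilon\|\Delta\|_F+\eta).
\]
Since $\sqrt k\epsilon\le1/4$ and $(1+\sqrt k)\eta\le k\sqrt r\,\tau/2$, we get $\|\Delta\|_F\le2k\sqrt r\,\tau$. Finally, \eqref{eq:out} and $\eta\le\epsilon\sqrt r\,\tau$ give
\[
\|\Pi_j\cD_{(j)}\|_F\le\epsilon\|\Delta\|_F+2\eta\le(2k+2)\epsilon\sqrt r\,\tau\le k^2\epsilon\sqrt r\,\tau .\qedhere
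\]
\end{proof}

\subsection{Releasing the Rank Constraint}\label{sec:release}

\begin{lemma}\label{lem:release}
Under \eqref{eq:cond}, $\cX$ minimizes $F$ over all of $\W$.
\end{lemma}

\begin{proof}
For $t>0$ let $\cD_t=\cX+t(\cD-\cX)$, and let $\cX_t$ be the minimizer of
\[
\tfrac12\|\cY-\cD_t\|_F^2+t\tau N(\cY)\qquad\text{over }\cY\in\W .
\]
We first show that $\cX_t\in\M_s$. If $\tau=0$, then $\cX=\cT=\cD$ by Lemma~\ref{lem:complete} and \eqref{eq:cond}, so $\cX_t=\cX$.

Let $\tau>0$. Suppose the largest rank $\rho$ of a flattening of $\cX_t$ exceeds $s$, and is attained in mode $j$. Put $n'=\rho-(r+n-1)$. By \eqref{eq:n}, $n'\ge n$ and $\rho/n'\le1+s/n\le1+2\kappa$. The span $\col(\cX_t)_{(j)}$ meets $E_j^\perp$ in dimension at least $n'$, so an orthonormal basis $U$ of this span has $\sigma_{n'}(\Pi_jU)=1$. Lemma~\ref{lem:count} applies to $\cX_t$, $\cD_t$ and $t\tau$, and $\Pi_j(\cD_t)_{(j)}=t\Pi_j\cD_{(j)}$. With Lemma~\ref{lem:complete} it gives
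\[
t\tau\sqrt n\le k^{1+2\kappa}\cdot tk^2\epsilon\sqrt r\,\tau .
\]
By \eqref{eq:n} this implies $1\le k^{3+5\kappa/2}\epsilon=1/k$, a contradiction. Hence $\cX_t\in\M_s$.

Next, consider the convex Lipschitz function
\[
g(\cH)=\langle\cX-\cD,\cH\rangle+\tau\big(N(\cX+\cH)-N(\cX)\big),\qquad\cH\in\W .
\]
The step $\cH_t=\cX_t-\cX$ minimizes $\frac12\|\cH\|_F^2+tg(\cH)$. Strong convexity and $g(0)=0$ give $g(\cH_t)\le-\|\cH_t\|_F^2/t$, and so $\|\cH_t\|_F=O(t)$. Since $L$ is smooth near $\cX$, there is a constant $c$ such that for small $t$,
\[
\ell\,\big(F(\cX_t)-F(\cX)\big)\le g(\cH_t)+c\|\cH_t\|_F^2\le(c-1/t)\|\cH_t\|_F^2 .
\]
Local minimality on $\M_s$ forces $\cH_t=0$ for small $t$. Then all directional derivatives of $g$ at $0$ are nonnegative, so $g\ge0$ on $\W$. By convexity of $L$, we conclude that $\ell(F(\cX+\cH)-F(\cX))\ge g(\cH)\ge0$ for all $\cH\in\W$.
\end{proof}

\subsection{Proof of the Main Theorem}

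\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lift} it suffices to treat a local minimum $\cX$ of $F$ on $\M_s$. Fix any $\cY\in\M_s$, and let
\[
W_j=\col\cX_{(j)}+\col\cT_{(j)}+\col\cY_{(j)} .
\]
Then $\W\subseteq\M_{3s}$. Once \eqref{eq:cond} is verified, Lemma~\ref{lem:release} gives $F(\cX)\le F(\cY)$.

(a) Take $\ell=1/2$. Then $\cD=\cT+P_\W\cE$, so $\eta\le\|\cE\|_{[3s]}\le\sqrt r\,\tau/K$. This is \eqref{eq:cond}, and Lemma~\ref{lem:complete} gives the error bound.

(b) Take $\ell=L(\cX)=\|\Phi\Delta-z\|_2$. The hypothesis implies $\delta\le1/4$, so by regularity
\[
\ell^2\ge(1-\delta)\|\Delta\|_F^2-2\delta\|\Delta\|_F\|z\|_2+\|z\|_2^2\ge\tfrac14(\|\Delta\|_F+\|z\|_2)^2 .
\]
If $\ell=0$, then $\cX=\cT$ and $z=0$. In this case \eqref{eq:lip} gives
\[
F(\cY)-F(\cT)\ge(\sqrt{1-\delta}-k\sqrt r\mu)\|\cY-\cT\|_F\ge0 .
\]
If $\ell>0$, then $L$ is smooth near $\cX$ and
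\[
\cD-\cT=(I-P_\W\Phi^*\Phi)\Delta+P_\W\Phi^*z .
\]
On the subspace $\W$, the self-adjoint operator $I-P_\W\Phi^*\Phi$ has norm at most $\delta$. Hence $\eta\le\delta(\|\Delta\|_F+\|z\|_2)\le2\delta\ell\le\sqrt r\,\tau/K$, which is \eqref{eq:cond}. By Lemma~\ref{lem:complete},
\[
\|\Delta\|_F\le2k\sqrt r\mu\,(2\|\Delta\|_F+\|z\|_2)\le\tfrac12\|\Delta\|_F+2k\sqrt r\mu\|z\|_2,
\]
and the error bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We use two results of \cite{rss}. First, a Gaussian $\Phi$ with $m\ge C_k\delta^{-2}(dq+q^k)$ has restricted isometry constant at most $\delta$ on $\M_q$, with probability at least $1-e^{-d}$. Second, the unit tensors in $\M_q$ have a $u$-net of size $(3(k+1)/u)^{q^k+kdq}$ for $0<u<1$. By Dudley's inequality and Gaussian concentration, the second result implies that a standard Gaussian tensor has $\|\cdot\|_{[q]}\le C_k\sqrt{dq+q^k}$ with probability at least $1-e^{-d}$.

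For (a), take $\sqrt r\mu=2KC_k\sigma\sqrt{dr+r^k}$. For (b), note that given $z$, the tensor $\Phi^*z$ has independent $\mathcal N(0,\|z\|_2^2/m)$ entries. So $(\Phi,z)$ is $\delta$-regular with $\delta=C_k\sqrt{(dr+r^k)/m}$, and we take $\sqrt r\mu=2K\delta$. Now apply Theorem~\ref{thm:main}, with $K\le k^{14}$ for $s=2r$ and $K=k^{4+5r}$ for $s=r$.
\end{proof}

\section{Spurious Local Minima with a Weaker Penalty}

We now show that the penalty cannot be dropped, and that $K$ in Theorem~\ref{thm:main}(a) must be exponential in $\kappa$.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $\mu=0$, $d\ge r+s$ and $0<\delta<1$, and let $\cT\in\M_r$ have unit norm. There is $\cE$ with $\|\cE\|_F=\delta$ such that $f$ with the loss \eqref{eq:dec} has a local minimum that is not global. The same holds for the loss \eqref{eq:sens} with some $\delta$-regular pair $(\Phi,0)$.
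\item[(b)] Let $\mu>0$, $d>s$ and $b=\lfloor\kappa/k\rfloor\ge1$. There are $\cT\in\M_r$ and $\cE$ with
\[
\|\cE\|_F\le k^{3/2}(k-1)^{1-b}\sqrt r\mu
\]
such that $f$ with the loss \eqref{eq:dec} has a local minimum that is not global.
\end{enumerate}
\end{theorem}

Both examples fill the core with directions orthogonal to a component of $\cT$. They use the following observation, familiar in rank one from orthogonal tensor decomposition.

\begin{lemma}\label{lem:flat}
Suppose every flattening of $\cX_0$ has rank exactly $s$, and $\col\cY_{(j)}\perp\col(\cX_0)_{(j)}$ for all $j$. Then $\langle\cX,\cY\rangle=O(\|\cX-\cX_0\|_F^k)$ as $\cX\to\cX_0$ in $\M_s$.
\end{lemma}

\begin{proof}
Near $\cX_0$ in $\M_s$ the ranks are constant, so the projection $P_j$ onto $\col\cX_{(j)}$ is within $O(\|\cX-\cX_0\|_F)$ of its value $P_j^0$ at $\cX_0$. Now use $\langle\cX,\cY\rangle=\langle\cX,\cY(P_1-P_1^0,\dots,P_k-P_k^0)\rangle$.
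\end{proof}

The next lemma exhibits the exponential amplification.

\begin{lemma}\label{lem:chain}
For every $b\ge1$ and $\tau>0$ there is $\cB\in(\R^b)^{\otimes k}$, with all flattenings of rank $b$, such that
\[
\sigma_b\big((\cB+\tau\cZ(\cB))_{(1)}\big)\le2\tau k(k-1)^{1-b}.
\]
\end{lemma}

\begin{proof}
For $t,u>0$, let $G$ be the upper triangular matrix with columns $g_1=e_1$ and $g_a=e_{a-1}+ue_a$ for $2\le a\le b$. Put
\[
\cB=\sum_at^ag_a\otimes e_a^{\otimes(k-1)} .
\]
For $j\ge2$ the rows of $\cB_{(j)}$ are nonzero and orthogonal, because $k\ge3$. Hence $\cZ(\cB)=\sum_a(Me_a)\otimes e_a^{\otimes(k-1)}$ with $M=O+(k-1)\hat G$. Here $O$ is the orthogonal polar factor of $G\operatorname{diag}(t^a)$, and $\hat G$ is $G$ with its columns normalized.

The matrix $O^\top G\operatorname{diag}(t^a)$ is symmetric positive definite, so $(O^\top G)_{ca}=t^{c-a}(O^\top G)_{ac}$. As $t\to0$, every limit point of $O^\top G$ is therefore upper triangular with nonnegative diagonal. This forces $O\to I$. If we then let $u\to0$, the matrix $M$ tends to
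\[
M_0=I+(k-1)\,[\,e_1,e_1,e_2,\dots,e_{b-1}\,].
\]
The vector with entries $x_a=(1-k)^{a-1}$ satisfies $x^\top M_0=ke_1^\top$. So $\sigma_b(M_0)\le k(k-1)^{1-b}$, and we can fix $t,u$ with $\sigma_b(M)<2k(k-1)^{1-b}$. Finally multiply $\cB$ by a small positive number, which does not change $\cZ(\cB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:lift} we may work with $F$ on $\M_s$.

(a) Choose a unit tensor $\cB$ whose flattenings have rank $s$ and column spans orthogonal to those of $\cT$. For $\cE=\delta\cB$,
\[
F(\cX)=1+\|\cX-\delta\cB\|_F^2-2\langle\cX,\cT\rangle .
\]
For sensing, choose $\Phi$ with $\|\Phi\cH\|_2^2=\|\cH\|_F^2+2\delta\langle\cH,\cT\rangle\langle\cH,\cB\rangle$. Then $(\Phi,0)$ is $\delta$-regular, and
\[
F(\cX)^2=1-\delta^2+\|\cX-\delta\cB\|_F^2-2\langle\cX,\cT\rangle(1-\delta\langle\cX,\cB\rangle).
\]
In both cases Lemma~\ref{lem:flat} and $k\ge3$ show that $\delta\cB$ is a local minimum, while $F(\cT)<F(\delta\cB)$.

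(b) Let $\tau=\mu/2$ and $q=s-r+1$. Then $kqb\le s$, which also gives $q\le r$. For each mode $j$, take $q$ copies of the tensor in Lemma~\ref{lem:chain} with modes $1$ and $j$ exchanged. Let $\cX_0$ be the direct sum of these $kq$ blocks and $s-kqb$ nonzero blocks of size one, placed on the first $s$ coordinates. All its flattenings have rank $s$.

Put $\cD_0=\cX_0+\tau\cZ(\cX_0)$. The map $\cZ$ respects direct sums. So each flattening of $\cD_0$ has, among its first $s$ singular values, $q$ that are at most $\mu k(k-1)^{1-b}$. Projecting out the corresponding singular vectors in every mode gives $\cT_0\in\M_{r-1}$ with
\[
\|\cD_0-\cT_0\|_F\le\sqrt{kq}\;\mu k(k-1)^{1-b}.
\]
Set $\cE=\cD_0-\cT_0$ and $\cT=\cT_0+c\,e_{s+1}^{\otimes k}$ with $c>0$. Then
\[
F(\cX)=\big(\|\cX-\cD_0\|_F^2+\mu N(\cX)\big)-2c\langle\cX,e_{s+1}^{\otimes k}\rangle+c^2 .
\]
The bracket has the subgradient $2(\cX_0-\cD_0)+\mu\cZ(\cX_0)=0$ at $\cX_0$. It therefore exceeds its value at $\cX_0$ by at least $\|\cX-\cX_0\|_F^2$, and $\cX_0$ is a local minimum by Lemma~\ref{lem:flat}. For large $c$,
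\[
F(\cX_0)\ge c^2>\|\cD_0\|_F^2+\mu kc=F(c\,e_{s+1}^{\otimes k}).\qedhere
\]
\end{proof}

\section{Optimization Landscape of Tensor Completion}

Entry sampling does not have the restricted isometry property, so it needs a separate argument. Let $\Omega\subseteq[d]^k$ contain each index independently with probability $p$. We observe $\cT+\cE$ on $\Omega$. Write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and define
\[
\|\cH\|_\Omega=\frac1{pd^{k/2}}\sum_{\omega\in\Omega}|\cH_\omega|,\qquad
\|\cH\|_\diamond=\mathbb E\|\cH\|_\Omega=d^{-k/2}\|\cH\|_1\le\|\cH\|_F .
\]
The loss is $L(\cX)=\|\cX-\cT-\cE\|_\Omega$. Let $\nu,\zeta\ge1$ be coherence parameters, meaning that
\[
\max_{j,a}\,(Q_j)_{aa}\le\nu r/d,\qquad\|\cZ(\cT)\|_\infty\le\zeta d^{-k/2}.
\]
The right singular vectors of $\cT_{(j)}$ satisfy $V_jV_j^\top\preceq\bigotimes_{i\ne j}Q_i$. So by Cauchy--Schwarz, $\zeta=k(\nu r)^{k/2}$ is always a valid choice.

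\begin{theorem}\label{thm:comp}
Let $\lambda>0$, $\mu=1/(4\zeta)$ and $s\ge\max(r,50\zeta^2)$. Suppose
\begin{equation}\label{eq:sample}
pd^k\ge C_k\left((sd)^{k/2}\log^2d+s^kd+s(\nu r)^{k-1}d\log d\right).
\end{equation}
With probability at least $1-d^{-10}$ the following holds for every $\cE$. Every local minimum $\theta$ of $f$ is global, and
\[
\|\cX(\theta)-\cT\|_1\le\frac4p\sum_{\omega\in\Omega}|\cE_\omega| .
\]
In particular $\cX(\theta)=\cT$ if $\cE=0$.
\end{theorem}

No incoherence constraint on the factors is needed. We first show that a Lipschitz loss forces local minima to have small rank, and then prove a uniform sampling bound.

\subsection{Bounding the Rank of Local Minima}

The principle that a local minimum with spare rank is global goes back to Burer and Monteiro \cite{bm}. Here the penalty supplies the spare rank.

\begin{lemma}\label{lem:rank}
Let $L\ge0$ be convex, with $|L(\cX+\cH)-L(\cX)|\le\beta\|\cH\|_F$ for all $\cX,\cH\in\M_s$. If $\mu>0$ and $s\ge2\beta^2/\mu^2$, then every local minimum of $F$ on $\M_s$ is global.
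\end{lemma}

\begin{proof}
Let $\cX$ be a local minimum, and let $\cX_{(j)}=U\Sigma V^\top$ have rank $\rho$. Consider $\cX\times_j(I-tU\Sigma^{-1}U^\top)$ for small $t>0$. It differs from $\cX$ by a tensor in $\M_s$ of norm $t\sqrt\rho$. Its $j$th nuclear norm is smaller by $t\rho$. The other nuclear norms do not increase, since we multiplied by a contraction. Hence $\beta\sqrt\rho\ge\mu\rho$, which gives $\rho\le s/2$.

The function $F$ is continuous and coercive, so it has a global minimizer $\cY$ on $\M_s$. The same rank bound holds for $\cY$. The segment from $\cX$ to $\cY$ therefore lies in $\M_s$, and convexity gives $F(\cX)\le F(\cY)$.
\end{proof}

\subsection{Bounding the Sampling Error}

The projections $Q_j,Q_j^\perp$ split every tensor into $2^k$ orthogonal blocks. Let $P$ be the projection onto the blocks in which $Q_j^\perp$ occurs for at most one $j$. We have $P\preceq\sum_jQ_1\otimes\dots\otimes I\otimes\dots\otimes Q_k$, with $I$ in position $j$. So the diagonal entries of $P$, and hence all its entries, are at most $\gamma:=k(\nu r/d)^{k-1}$ in absolute value.

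\begin{lemma}\label{lem:sample}
In the setting of Theorem~\ref{thm:comp}, the following holds with probability at least $1-d^{-10}$. For all $\cH=\cH_0+\cH_1$ with $P\cH_0=\cH_0$ and $\cH_1\in\M_{2s}$,
\[
\big|\|\cH\|_\Omega-\|\cH\|_\diamond\big|\le\mu\max(\|\cH_0\|_\diamond,\|\cH_1\|_F).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the supremum of the left side when the maximum on the right is at most $1$. Since $\mu\ge s^{-1/2}$, it suffices by homogeneity to show $\xi\le s^{-1/2}$.

Let $\Xi$ have entries $\pm1/p$ with independent random signs on $\Omega$, and zeros elsewhere. We have $|\langle\Xi,\cH_0\rangle|\le\|P\Xi\|_\infty\|\cH_0\|_1$. Expanding the core of $\cH_1$ into fibers writes $\cH_1$ as a sum of at most $(2s)^{k-1}$ orthogonal rank one tensors. Hence $|\langle\Xi,\cH_1\rangle|\le(2s)^{(k-1)/2}\|\Xi\|_{[1]}\|\cH_1\|_F$. Symmetrization and the contraction principle \cite{lt} now give
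\[
\mathbb E\xi\le4\,\mathbb E\|P\Xi\|_\infty+4d^{-k/2}(2s)^{(k-1)/2}\,\mathbb E\|\Xi\|_{[1]} .
\]

Each entry of $P\Xi$ is a sum of independent centered terms bounded by $\gamma/p$, with total variance at most $\gamma/p$. By Bernstein's inequality,
\[
\mathbb E\|P\Xi\|_\infty\le C_k\left(\sqrt{\gamma\log d/p}+\gamma\log d/p\right).
\]
For the other term we use \cite[Corollary 1.6]{boed}. It implies that a tensor in $(\R^d)^{\otimes k}$ with independent centered entries, bounded by $a$ and of variance at most $v$, has expected spectral norm $\|\cdot\|_{[1]}$ at most $C_k(\sqrt{dv}+a\log^2d)$. For $\Xi$ we have $a=v=1/p$. If the constant in \eqref{eq:sample} is large enough, these two estimates give $\mathbb E\xi\le s^{-1/2}/4$.

Finally, $\|\cH_0\|_\infty\le\gamma\|\cH_0\|_1$. So every summand of $\|\cH\|_\Omega$ is at most $h=\gamma/p+1/(pd^{k/2})$, and the variances sum to at most $h\|\cH\|_\diamond\le2h$. Talagrand's inequality for suprema of empirical processes \cite{massart} gives
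\[
\xi\le2\,\mathbb E\xi+C(\sqrt{hu}+hu)
\]
with probability at least $1-e^{-u}$, where $C$ is absolute. For $u=10\log d$, the right side is at most $s^{-1/2}$ by \eqref{eq:sample}.
\end{proof}

\subsection{Proof of the Completion Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We work on the event of Lemma~\ref{lem:sample}. Taking $\cH_0=0$ shows $\|\cH\|_\Omega\le\frac54\|\cH\|_F$ on $\M_s$. So Lemma~\ref{lem:rank} applies with $\beta=5/4$, for which $2\beta^2/\mu^2=50\zeta^2$. By Lemma~\ref{lem:lift}, every local minimum of $f$ is global.

Let $\cX$ be the tensor represented by a local minimum. Put $\Delta=\cX-\cT$, $\Delta_0=P\Delta$ and $\Delta_1=\Delta-\Delta_0$. Each $Q_j$ preserves $\col\cX_{(j)}+\col\cT_{(j)}$, so $\Delta_1\in\M_{2s}$. Since $\|\Delta_0\|_\diamond\le\|\Delta\|_\diamond+\|\Delta_1\|_F$, Lemma~\ref{lem:sample} gives
\[
\|\Delta\|_\Omega\ge(1-\mu)\|\Delta\|_\diamond-\mu\|\Delta_1\|_F .
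\]
Every block of $\Delta_1$ involves at least two of the $Q_j^\perp$. With $V_j$ the right singular vectors of $\cT_{(j)}$, this implies
\[
\|\Delta_1\|_F\le\sum_j\Big\|Q_j^\perp\Delta_{(j)}\Big(I-\bigotimes_{i\ne j}Q_i\Big)\Big\|_F\le\sum_j\|Q_j^\perp\Delta_{(j)}(I-V_jV_j^\top)\|_* .
\]
By \eqref{eq:dir}, therefore, $N(\cX)-N(\cT)\ge\|\Delta_1\|_F-\zeta\|\Delta\|_\diamond$. Combining these bounds with global optimality,
\begin{align*}
0\ge F(\cX)-F(\cT)&\ge\|\Delta\|_\Omega-2\|\cE\|_\Omega+\mu\|\Delta_1\|_F-\mu\zeta\|\Delta\|_\diamond\\
&\ge(1-\mu-\mu\zeta)\|\Delta\|_\diamond-2\|\cE\|_\Omega .
\end{align*}
Since $1-\mu-\mu\zeta\ge1/2$, we get $\|\Delta\|_\diamond\le4\|\cE\|_\Omega$, which is the claimed bound.
\end{proof}

\section{Conclusion}

We showed that, with a nuclear norm penalty, the absence of spurious local minima in Tucker decomposition extends to noisy data, linear measurements and missing entries, for tensors of any order. Several questions remain. We do not know whether a different penalty avoids the exponential factor at $s=r$, or whether completion is possible with $s=O(r)$. We also have no analogue of the polynomial time local search algorithm of \cite{fg}. For Gaussian sensing, low-degree lower bounds suggest that no efficient algorithm exists with far fewer than $d^{k/2}$ measurements \cite{lz}, even though by Corollary~\ref{cor:gauss} order $d$ measurements remove all spurious local minima at bounded rank. It would be interesting to find an efficient local search for \eqref{eq:obj} above that computational threshold.

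\end{document}
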